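\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\hS}{\widehat{\mathcal S}_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\bm x}
\newcommand{\bX}{\bm X}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bh}{\bm h}
\newcommand{\bT}{\bm T}
\newcommand{\bt}{\bm\theta}
\newcommand{\ts}{{\bm\theta^\star}}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\PPIpp}{PPI\texttt{++}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

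\title{\Large\bf Why Does Filtering Improve Prediction-Powered Inference?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filtered prediction-powered inference, introduced by Xu and Sun, applies the \PPIpp{} correction only where the predictions point in the right direction. Their main result covers means and generalized linear models. It says that this region can be learned at a fast rate, and that the resulting estimator is asymptotically normal and more efficient than \PPIpp{}, without sample splitting. We give one short proof for both problems. The efficiency gain follows from the sign of a single integrand. One union bound controls the estimated region at labeled and unlabeled points alike. One Taylor inequality replaces the peeling and chaining of the original argument. We also find the exact condition for strict improvement, and we show that a rate condition used in the original proof cannot be replaced by the condition in the original statement.
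\end{abstract}

\section{Introduction}

Pretrained models supply predicted outcomes almost for free, while verified outcomes remain expensive. Prediction-powered inference (PPI; \citealp{ppi}) combines the two by averaging predictions over a large unlabeled sample and measuring their bias on a small labeled one. \PPIpp{} \citep{ppipp} multiplies the resulting correction by a weight chosen to minimize the variance. Since one weight must serve the whole covariate space, good and bad predictions can cancel.

\citet{xusun} address this with filtered prediction-powered inference (FPPI), which restricts the correction to a region of the covariate space. Their main result has three parts. An explicit oracle region improves on \PPIpp{}. This region can be estimated at a fast rate under a margin condition. Finally, the estimator keeps its oracle limit law when the region and the weight are learned from the same labels. Each part is proved once for means and again for generalized linear models (GLMs), and the second case relies on an empirical-process analysis of the maximum likelihood estimator. This leads us to ask:
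\begin{center}
\textit{Can the whole guarantee be derived from elementary inequalities,\\ for both problems at once?}
\end{center}
We show that it can. The first of these inequalities is already visible in a four-point example.

\subsection{A Motivating Example}

\begin{example}
\label{ex:four}
Let $X$ be uniform on $\cX=\{\pm1,\pm2\}$ and $Y=X$. Let the predictions be $f(\pm2)=\pm2$ and $f(\pm1)=\mp\beta$, where $0\le\beta\le1$. From $n$ labeled and $N$ unlabeled observations, estimate $\E Y$ by
\[
\widehat\theta(\lambda,\cS)=\frac1n\sum_{i=1}^n y_i+\lambda\Big(\frac1N\sum_{j=1}^N (f\one_{\cS})(\widetilde x_j)-\frac1n\sum_{i=1}^n (f\one_{\cS})(x_i)\Big).
\]
\PPIpp{} takes $\cS=\cX$, and FPPI takes $\cS_0=\{\pm2\}$. With $r=n/N$,
\[
n\Var\widehat\theta(\lambda,\cX)-n\Var\widehat\theta(\lambda,\cS_0)=\tfrac12(1+r)\beta^2\lambda^2+\beta\lambda .
\]
\end{example}

Filtering therefore helps at \emph{every} weight $\lambda>0$ when $\beta>0$, because each discarded point adds a positive amount to the variance. There is no need to optimize the two methods separately and compare the optima. The case $\beta=0$ shows that a region of probability $1/2$ can also give no gain at all.

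\subsection{Our Contributions and Related Work}

We reduce both estimation problems to one linear statistic and analyze it once.
\begin{itemize}
\item \textbf{Pointwise comparison:} Up to a term of favorable sign, the variance is an integral over the retained region, and the integrand is nonnegative on the discarded set. This replaces two analyses of ratios of set functions (Theorem~\ref{thm:eff}).
\item \textbf{One recovery bound:} A single inequality covers means and GLMs, the margin and separation regimes, and fresh and training points (Theorem~\ref{thm:region}).
\item \textbf{No chaining:} Lemmas A4--A7 of \citet{xusun} use dyadic peeling, symmetrization, an entropy integral, an Orlicz maximal inequality and the inequality of \citet{adamczak}. We use Hoeffding's inequality at the true parameter and one Taylor inequality. The latter also gives consistency of the FPPI estimator, whose objective need not be convex (Theorem~\ref{thm:clt}).
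\item \textbf{Corrected statements:} The original statements need three amendments, which concern the condition for strict improvement, the rate hypothesis and the centering of the GLM weight. We explain each where it arises. The plug-in result (Corollary~\ref{cor:main}) holds under the hypotheses that the original proof uses.
\end{itemize}

\textbf{Related work.} The estimators, the oracle region and the results reproved here are due to \citet{xusun}, and we know of no other proof. We keep their plan of comparing with the oracle estimator, splitting sign errors at a threshold, and handling training points by stability. The margin analysis of plug-in rules comes from \citet{audibert}. Passing from deleting an observation to replacing it is a device of \citet{bousquet}. Stability also substitutes for sample splitting in \citet{chen} and \citet{chernozhukov}. Localizing a convex minimizer by inspecting a sphere is classical; see \citet{hjort} and \citet[Lemma 3]{chardon}. We include that argument in full. The only probabilistic results we quote are the inequalities of Markov and Hoeffding, the law of large numbers, the central limit theorem and Slutsky's theorem.

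\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm over the covariate space, $\succeq$ for the semidefinite order and $\Delta$ for symmetric difference. Positive constants $c,C,t_0$ may change from line to line and do not depend on $n$, $N$ or $t$. The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$ for all large $n$. All sets, functions and selected minimizers are measurable. An undefined ratio, inverse or minimizer is set to zero.

\section{Preliminaries}

We observe $n$ i.i.d.\ copies $(\bx_i,y_i)$ of $(\bX,Y)$ and, independently, $N$ i.i.d.\ copies $\widetilde{\bx}_j$ of $\bX$. The covariate lies in a compact set $\cX\subset\mathbb R^p$ and has law $\Prob_{\bX}$. Averages over the labeled and unlabeled samples are denoted by $P_L$ and $P_U$. The prediction model $f$ is fixed, $Y$ and $f(\bX)$ are square integrable, and $m(\bx)=\E(Y\mid\bX=\bx)$.

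\textbf{Mean estimation.} The target is $\ts=\E Y$. For a weight $\lambda$ and a region $\cS$, the FPPI estimator is $\widehat{\bt}(\lambda,\cS)=P_Ly+\lambda(P_U-P_L)[f\one_{\cS}]$.

\textbf{Generalized linear models.} Let $L_{\bt}(\bx,y)=A(\bx^\top\bt)-y\,\bx^\top\bt$, and let $\ts$ minimize $\E L_{\bt}(\bX,Y)$. The model may be misspecified. The FPPI estimator $\widehat{\bt}(\lambda,\cS)$ is any minimizer over a parameter set $\Theta$ of
\begin{equation}
\label{eq:obj}
P_LL_{\bt}(\bx,y)+\lambda(P_U-P_L)\big[L_{\bt}(\bx,f(\bx))\one_{\cS}(\bx)\big].
\end{equation}
The loss has Hessian $\bh_{\bt}(\bx)=A''(\bx^\top\bt)\bx\bx^\top$. The next assumption is in force whenever we discuss GLMs.

\begin{assumption}
\label{as:glm}
The function $A$ is twice continuously differentiable with $A''>0$. The set $\Theta$ is compact and convex with $\ts$ in its interior, and $\Sig:=\E\bh_{\ts}\succeq\kappa\bm I$ for some $\kappa>0$.
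\end{assumption}

In both problems $\cS=\cX$ gives \PPIpp{}, and $\lambda=0$ gives the labeled-only estimator.

\section{Efficiency of Filtered Prediction-Powered Inference}

The following dictionary lets us treat the two problems together.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Mean & GLM\\
\midrule
baseline $\mu$ & $\E Y$ & $A'(\bx^\top\ts)$\\
true deviation $a$ & $m-\mu$ & $m-\mu$\\
predicted deviation $b$ & $f$ & $f-\mu$\\
direction $\bw$ & $1$ & $\Sig^{-1}\bx$\\
margin $d$ & $|a|$ & $|a|\wedge|b|$\\
\bottomrule
\end{tabular}
\end{center}
The oracle region is $\cS_0=\{ab>0\}$. Put $\bu=(y-\mu)\bw$ and $\bv_{\cS}=b\bw\one_{\cS}$. The definition of $\ts$ gives $\E\bu=\bm0$. Our central object is the centered statistic
\[
\bT(\lambda,\cS)=P_L\bu+\lambda(P_U-P_L)\bv_{\cS}.
\]
It is the sum of the independent averages $P_L(\bu-\lambda\bv_{\cS})$ and $\lambda P_U\bv_{\cS}$. Since $\bu\bv_{\cS}^\top$ is symmetric, $n\Cov\bT(\lambda,\cS)$ equals
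\begin{equation}
\label{eq:V}
\bm V(\lambda,\cS)=\E[\bu\bu^\top]-2\lambda\E[\bu\bv_{\cS}^\top]+(1+r)\lambda^2\Cov(\bv_{\cS})
\end{equation}
with $r=n/N$. In asymptotic statements, $r\in[0,\infty)$ denotes the limit of $n/N$ instead. For the mean, $\widehat{\bt}-\ts=\bT$ exactly. Two questions remain.
\begin{itemize}
\item[\textbf{Q1}:] Why does $\cS_0$ reduce $R(\lambda,\cS):=\tr\bm V(\lambda,\cS)$?
\item[\textbf{Q2}:] Why does the error of the estimator still behave like $\bT(\lambda,\cS_0)$ when the weight and the region are learned from the data?
\end{itemize}

\subsection{Variance Reduction}

The quadratic $R(\cdot,\cS)$ is minimized at $\lambda^\star_{\cS}$ below. We also need an uncentered version $\lambda^\circ$ of the oracle weight:
\[
\lambda^\star_{\cS}=\frac{\E[\bu^\top\bv_{\cS}]}{(1+r)\tr\Cov(\bv_{\cS})},\qquad
\lambda^\circ=\frac{\E[\bu^\top\bv_{\cS_0}]}{(1+r)\E\|\bv_{\cS_0}\|^2}.
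\]

\begin{theorem}
\label{thm:eff}
Suppose that $\E\bv_{\cX}=\bm0$ and $\E[\bu^\top\bv_{\cX}]\ge0$. For any $r\ge0$, we have $R(\lambda,\cS_0)\le R(\lambda,\cX)$ for all $\lambda\ge0$, and
\begin{equation}
\label{eq:chain}
R(\lambda^\star_{\cS_0},\cS_0)\le R(\lambda^\circ,\cS_0)\le\underbrace{R(\lambda^\star_{\cX},\cX)}_{\textnormal{\PPIpp}}\le R(0,\cX).
\end{equation}
The middle inequality is strict if
\begin{equation}
\label{eq:nd}
\Prob(\bv_{\cS_0}\ne\bm0)>0\quad\text{and}\quad\Prob(\bv_{\cS_0}\ne\bv_{\cX})>0.
\end{equation}
If \eqref{eq:nd} fails, the first three terms of \eqref{eq:chain} are equal.
\end{theorem}

For the mean, the hypotheses read $\E f(\bX)=0$ and $\Cov(Y,f(\bX))\ge0$, and the choice $r=n/N$ compares exact finite-sample variances. For a GLM, the first hypothesis reads $\E[\bX(Y-f(\bX))]=\bm0$.

Condition \eqref{eq:nd} says that the filter keeps some nonzero corrections and discards others. When $\bv_{\cX}\ne\bm0$ almost surely, it is exactly the condition $\Prob_{\bX}(\cS_0)\in(0,1)$ of Theorem 2 and Corollary 2 in \citet{xusun}. In general their condition does not give strict improvement. Example~\ref{ex:four} with $\beta=0$ shows this for the mean. For linear regression, take $X$ uniform on $\{-1,0,1\}$ and $Y=f(X)=X^2$, so that $\mu=0$, $\cS_0=\{\pm1\}$ and $\bv_{\cS_0}=\bv_{\cX}$. Theorem~\ref{thm:eff} gives their strict inequality in every case where it is true.

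\subsection{Region Recovery}

Let $\widehat m$ be an estimator of $m$ computed from the labeled sample. For the mean, put $\widehat\mu=P_Ly$. For a GLM, put $\widehat\mu(\bx)=A'(\bx^\top\widetilde{\bt})$, where $\widetilde{\bt}$ minimizes $P_LL_{\bt}$ over $\mathbb R^p$. Substituting $\widehat m$ and $\widehat\mu$ into the dictionary gives $\widehat a$, $\widehat b$ and the estimated region $\hS=\{\widehat a\,\widehat b>0\}$.

\begin{assumption}
\label{as:subg}
The response is sub-Gaussian: $\E\exp(Y^2/B^2)\le2$ for some $B>0$.
\end{assumption}

\begin{assumption}[Accuracy]
\label{as:acc}
There are $c_1,c_2,t_1>0$ and $\alpha_n\to\infty$ such that, for $\Prob_{\bX}$-almost every $\bx$ and all $0<t<t_1$,
\[
\Prob(|\widehat m(\bx)-m(\bx)|\ge t)\le c_1e^{-c_2\alpha_nt^2}.
\]
\end{assumption}

Write $\nu_n=n\wedge\alpha_n$, and let $\widehat m^{(-i)}$ be the fit that omits observation $i$.

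\begin{assumption}[Stability]
\label{as:stab}
There are $c_3,c_4,t_2>0$ and $\psi_n\gtrsim\nu_n$ such that, for all $i$ and all $0<t<t_2$,
\[
\Prob(\|\widehat m-\widehat m^{(-i)}\|_\infty\ge t)\le c_3e^{-c_4\psi_nt^2}.
\]
\end{assumption}

These are the conditions under which \citet{xusun} work; Section~\ref{sec:corr} gives the correspondence.

\begin{theorem}
\label{thm:region}
Under Assumptions~\ref{as:subg} and~\ref{as:acc}, $\E\,\Prob_{\bX}(\hS\Delta\cS_0)\lesssim\rho_n$ in each of the following cases.
\begin{itemize}
\item[(1)] \textnormal{(Margin.)} If $\Prob(d(\bX)\le t)\le Kt^\tau$ for some $K,\tau>0$ and all $t>0$, then $\rho_n=(\log\nu_n/\nu_n)^{\tau/2}$.
\item[(2)] \textnormal{(Separation.)} If $d(\bX)\ge s>0$ almost surely, then $\rho_n=\exp(-c\nu_ns^2)$ for some $c>0$.
\end{itemize}
If Assumption~\ref{as:stab} also holds, then $\max_i\Prob(\bx_i\in\hS\Delta\cS_0)\lesssim\rho_n$ as well.
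\end{theorem}

The first bound concerns a fresh covariate, and Section~\ref{sec:log} shows that its logarithm can be removed. The second bound concerns the points on which $\hS$ was trained. It is the reason that no sample splitting is needed.

\subsection{Asymptotic Normality}

We first show that the region matters only through the sample points it misclassifies.

\begin{theorem}
\label{thm:clt}
Let $n\to\infty$ with $n/N\to r$, and fix $\lambda$ and $\cS$. Suppose that $\lambda_n$ and $\cS_n$, which may depend on all the data, satisfy
\[
\lambda_n\xrightarrow{p}\lambda,\qquad
\varepsilon_n:=(P_L+P_U)\big[(1+|f|)\one_{\cS_n\Delta\cS}\big]=o_p(n^{-1/2}).
\]
Then $\sqrt n\big(\widehat{\bt}(\lambda_n,\cS_n)-\ts\big)\xrightarrow{d}\mathcal N(\bm0,\bm V(\lambda,\cS))$.
\end{theorem}

The case of a fixed weight and region is $(\lambda_n,\cS_n)=(\lambda,\cS)$. To define the plug-in weights, let $\widehat{\bw}=1$ for the mean and $\widehat{\bw}=(P_U\bh_{\widetilde{\bt}})^{-1}\bx$ for a GLM. Put $\widehat{\bu}=(y-\widehat\mu)\widehat{\bw}$ and $\widehat{\bv}=\widehat b\,\widehat{\bw}\one_{\hS}$, and let $\overline{\bv}$ be the average of $\widehat{\bv}$ over all $n+N$ covariates. Set
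\begin{equation}
\label{eq:weights}
\widehat\lambda=\frac{P_L[\widehat{\bu}^\top\widehat{\bv}]}{(1+n/N)P_U\|\widehat{\bv}-\overline{\bv}\|^2},\qquad
\widehat\lambda^\circ=\frac{P_L[\widehat{\bu}^\top\widehat{\bv}]}{(1+n/N)P_U\|\widehat{\bv}\|^2}.
\end{equation}

\begin{corollary}[Main result]
\label{cor:main}
Let Assumptions~\ref{as:subg}--\ref{as:stab} hold, let $f$ be bounded, and let $\tr\Cov(\bv_{\cS_0})>0$. Suppose that one case of Theorem~\ref{thm:region} applies with $\rho_n=o(n^{-1/2})$. Then, as $n\to\infty$ with $n/N\to r$,
\begin{align*}
\sqrt n\big(\widehat{\bt}(\widehat\lambda,\hS)-\ts\big)&\xrightarrow{d}\mathcal N\big(\bm0,\bm V(\lambda^\star_{\cS_0},\cS_0)\big),\\
\sqrt n\big(\widehat{\bt}(\widehat\lambda^\circ,\hS)-\ts\big)&\xrightarrow{d}\mathcal N\big(\bm0,\bm V(\lambda^\circ,\cS_0)\big).
\end{align*}
Under the hypotheses of Theorem~\ref{thm:eff} and \eqref{eq:nd}, both limiting covariances have strictly smaller trace than that of optimally weighted \PPIpp{}.
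\end{corollary}

Algorithm 1 of \citet{xusun}, for the mean, uses $\widehat\lambda$. Their Algorithm 2, for GLMs, uses $\widehat\lambda^\circ$, with $r$ written for $n/N$. This weight converges to $\lambda^\circ$, which differs from the limit $\lambda^\star_{\cS_0}$ stated there whenever $\E\bv_{\cS_0}\ne\bm0$. Corollary~\ref{cor:main} shows that centering restores the stated limit, and that the uncentered algorithm still improves on \PPIpp{}.

Under separation, $\rho_n=o(n^{-1/2})$ holds as soon as $\alpha_n/\log n\to\infty$. Under the margin condition, it is the hypothesis invoked in the proofs of their Corollaries 1 and 3. The statements of those corollaries ask only for $\Prob_{\bX}(\hS\Delta\cS_0)=o_p(n^{-1/2})$. The next example shows that this is not enough in either problem.

\begin{example}
\label{ex:fail}
Let $X$ be uniform on $[-1,1]$, $Y=m(X)=|X|-1/2$, $f\equiv1$ and $N=n$. For the GLM, take $A(\eta)=\eta^2/2$ and $\Theta=[-1,1]$. Let $G$ be the set of positive labeled covariates, let $\delta_n=n^{-1/4}$, and put
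\[
\widehat m=\widehat\mu+(1+\delta_n)(m+\delta_n\one_G).
\]
Then Assumptions~\ref{as:glm}--\ref{as:stab} hold with $\alpha_n=\psi_n=\sqrt n$, and $\Prob_X(\hS\Delta\cS_0)=0$ with probability tending to one. Nevertheless, with either weight in \eqref{eq:weights}, the plug-in estimator satisfies $\sqrt n(\widehat\theta-\theta^\star)\to-\infty$ in probability.
\end{example}

\clearpage
\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

The proof of the main result occupies Sections~\ref{sec:thms}--\ref{sec:lem} and does not use the two sections before them. We record two facts first.
\begin{itemize}
\item \textbf{Hoeffding's inequality} \citep[Theorem 2.6.2]{vershynin}. If $Z_1,\dots,Z_n$ are independent and centered with $\E\exp(Z_i^2/B^2)\le2$, then $\Prob(|n^{-1}\sum_iZ_i|\ge t)\le2\exp(-cnt^2/B^2)$ for all $t>0$, with $c$ universal.
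\item \textbf{Curvature.} In a GLM, let $\gamma$ be the minimum of $A''(\bx^\top\bt)/A''(\bx^\top\ts)$ over the compact set $\cX\times\Theta$. Then $\gamma>0$ and $\bh_{\bt}\succeq\gamma\bh_{\ts}$ for $\bt\in\Theta$. If a twice continuously differentiable $F$ has $\nabla^2F\succeq\frac{\gamma\kappa}{2}\bm I$ on $\Theta$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
F(\bt)-F(\ts)\ge\|\bt-\ts\|\Big(\frac{\gamma\kappa}{4}\|\bt-\ts\|-\|\nabla F(\ts)\|\Big),\qquad\bt\in\Theta.
\end{equation}
\end{itemize}

\section{Additional Discussions}

\subsection{Correspondence with the Original Statements}
\label{sec:corr}

\begin{center}
\begin{tabular}{lll}
\toprule
Claim & \citet{xusun} & This paper\\
\midrule
Exact variance for the mean & Theorem 1 & Equation \eqref{eq:V}\\
Improvement over \PPIpp{} & Theorem 2, Corollary 2 & Theorem~\ref{thm:eff}\\
Region recovery & Theorems 4, 5 and 7 & Theorem~\ref{thm:region}\\
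Limit law for a fixed region & Theorem 6 & Theorem~\ref{thm:clt}\\
Plug-in limit law & Corollaries 1 and 3 & Corollary~\ref{cor:main}\\
\bottomrule
\end{tabular}
\end{center}
We do not revisit their side results on finitely supported covariates and on sample splitting.

In their GLM notation, the three matrices in \eqref{eq:V} are $\Sig^{-1}\bm\Omega\Sig^{-1}$, $\Sig^{-1}\bm\Gamma_{\cS}\Sig^{-1}$ and $\Sig^{-1}\bm M_{\cS}\Sig^{-1}$, and $R$ is their AMSE. Our Assumptions~\ref{as:acc} and~\ref{as:stab} are their Assumptions 2 and 3, together with their condition on $\psi_n$.

We have made explicit three conditions that appear in their proofs. Their Lemma A1 takes $m$ bounded, which together with their sub-Gaussian noise gives our Assumption~\ref{as:subg}. Their proof of Corollary 1 takes $f$ bounded. Their proof of Theorem 6 uses the first-order condition, for which $\ts$ is taken interior.

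Their Theorem 7 has $p+\log\nu_n$ where we have $\log\nu_n$. Our union bounds hide no further dependence on the dimension. Indeed $p\kappa\le\tr\Sig\le\max_{\bx\in\cX}A''(\bx^\top\ts)\|\bx\|^2$, so $p$ is bounded by quantities that already enter their constants. The explicit constants of their Theorem 5 follow from the first line of \eqref{eq:union} with $t=s/2$, in the range $s<2t_1$ where Assumption~\ref{as:acc} applies.

\subsection{Removing the Logarithm}
\label{sec:log}

Assume the margin condition, so that $d(\bX)>0$ almost surely. The argument for \eqref{eq:union} also applies at almost every fixed point $\bx$. With $t=(d(\bx)/2)\wedge t_0$ it gives
$\Prob(\bx\in\hS\Delta\cS_0)\le Ce^{-c\nu_nd(\bx)^2}+Ce^{-c\nu_n}$. Moreover,
\[
\E e^{-c\nu_nd(\bX)^2}=\int_0^\infty e^{-z}\,\Prob\big(c\nu_nd(\bX)^2\le z\big)\,\mathrm dz\le K\,\Gamma(1+\tau/2)\,(c\nu_n)^{-\tau/2}.
\]
Hence $\E\,\Prob_{\bX}(\hS\Delta\cS_0)\lesssim\nu_n^{-\tau/2}$. This is an integral form of the argument of \citet{audibert}.

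\section{Proof of Examples}

\noindent\textbf{Proof of Example~\ref{ex:four}.} Both $f$ and $f\one_{\cS_0}$ are centered. Their variances are $2+\beta^2/2$ and $2$, and their covariances with $Y$ are $2-\beta/2$ and $2$. Substitute these values into \eqref{eq:V}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Example~\ref{ex:fail}.} In both problems $\theta^\star=0$, $\mu=0$, $b=1$ and $\cS_0=\{|x|>1/2\}$. The direction is $w=1$ for the mean and $w=3x$ for the GLM. Assumptions~\ref{as:glm} and~\ref{as:subg} are clear. Since $\|\widehat m-m\|_\infty\le\|\widehat\mu\|_\infty+3\delta_n$, we have
\[
\Prob(\|\widehat m-m\|_\infty\ge t)\le Ce^{-c\sqrt n\,t^2},\qquad0<t\le t_0 .
\]
For $t\ge6\delta_n$ this follows from Lemma~\ref{lem:pilot}, and for $t<6\delta_n$ it holds once $C\ge e^{36c}$. The same bound holds for $\widehat m^{(-i)}$, so Assumptions~\ref{as:acc} and~\ref{as:stab} follow.

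With probability tending to one, $\widehat b>0$ everywhere. On this event, and for $\delta_n<1/2$, the region $\hS$ consists of $\cS_0$ and the labeled covariates in $J_n=(1/2-\delta_n,1/2]$. The added set is finite, and almost surely it contains no unlabeled covariate. It contains a fraction $(1+o_p(1))\delta_n/2$ of the labeled sample, since $n\delta_n\to\infty$. Thus $\varepsilon_n=o_p(1)$. By Step 2 in the proof of Corollary~\ref{cor:main}, either weight $\lambda_n$ converges to its population value $\lambda$, which is positive. Therefore
\[
T(\lambda_n,\hS)=O_p(n^{-1/2})-\lambda_nP_L[w\one_{J_n}]=-\big(\tfrac12\lambda w(\tfrac12)+o_p(1)\big)n^{-1/4}.
\]
Finally, $\widehat\theta-\theta^\star=(1+o_p(1))\,T(\lambda_n,\hS)$. For the mean this is immediate, and for the GLM it is Step 2 in the proof of Theorem~\ref{thm:clt}. \hfill$\blacksquare$

\section{Proof of Theorems}
\label{sec:thms}

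\noindent\textbf{Proof of Theorem~\ref{thm:eff}.} Take the trace in \eqref{eq:V}, condition on $\bX$ in the cross term, and drop the term $-(1+r)\lambda^2\|\E\bv_{\cS}\|^2$. This gives
\[
R(\lambda,\cS)\le Q(\lambda,\cS):=\E\|\bu\|^2+\E\Big[\|\bw\|^2\big\{(1+r)\lambda^2b^2-2\lambda ab\big\}\one_{\cS}\Big],
\]
with equality for $\cS=\cX$. Outside $\cS_0$ we have $ab\le0$. Hence, for every $\lambda\ge0$,
\begin{equation}
\label{eq:point}
Q(\lambda,\cS_0)\le R(\lambda,\cX)-(1+r)\lambda^2\,\E\|\bv_{\cX}-\bv_{\cS_0}\|^2,
\end{equation}
which proves the first claim. Since $\lambda^\circ$ minimizes $Q(\cdot,\cS_0)$ and $\lambda^\star_{\cX}\ge0$,
\[
R(\lambda^\circ,\cS_0)\le Q(\lambda^\circ,\cS_0)\le Q(\lambda^\star_{\cX},\cS_0)\le R(\lambda^\star_{\cX},\cX).
\]
The outer inequalities of \eqref{eq:chain} hold because $\lambda^\star_{\cS}$ minimizes $R(\cdot,\cS)$.

Suppose that \eqref{eq:nd} holds. If $\lambda^\star_{\cX}>0$, the last inequality in the display is strict by \eqref{eq:point}. If $\lambda^\star_{\cX}=0$, the second is strict, because the minimizer $\lambda^\circ$ is unique and positive. If \eqref{eq:nd} fails, then $\bv_{\cS_0}=\bm0$ almost surely or $\bv_{\cS_0}=\bv_{\cX}$ almost surely. Every value of $R(\cdot,\cS_0)$ is then a value of $R(\cdot,\cX)$, which forces the stated equalities. \hfill$\blacksquare$

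\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:region}.} Let $\bm\xi$ be either a copy of $\bX$ independent of the data or, under Assumption~\ref{as:stab}, a labeled covariate $\bx_i$. Both claims are bounds on $\Prob(\bm\xi\in\hS\Delta\cS_0)$.

\smallskip
\noindent\textbf{Step 1: The regression error at $\bm\xi$.} We claim that
\[
\Prob(|\widehat m(\bm\xi)-m(\bm\xi)|\ge t)\le Ce^{-c\nu_nt^2},\qquad0<t\le t_0.
\]
For an independent $\bm\xi$, integrate Assumption~\ref{as:acc}. For $\bm\xi=\bx_i$, let $\widehat m'$ be the fit obtained when observation $i$ is replaced by an independent copy. Then
\[
|\widehat m(\bx_i)-m(\bx_i)|\le\|\widehat m-\widehat m^{(-i)}\|_\infty+\|\widehat m^{(-i)}-\widehat m'\|_\infty+|\widehat m'(\bx_i)-m(\bx_i)|.
\]
Assumption~\ref{as:stab} bounds the tails of the first two terms. The independent case bounds the tail of the third, because $\widehat m'$ is independent of $\bx_i$.

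\smallskip
\noindent\textbf{Step 2: Signs.} Suppose that $d(\bm\xi)\ge2t$, $|\widehat m(\bm\xi)-m(\bm\xi)|<t$ and $\|\widehat\mu-\mu\|_\infty<t$. Then $\widehat a$ and $\widehat b$ have the same signs at $\bm\xi$ as $a$ and $b$, so $\bm\xi\notin\hS\Delta\cS_0$. Since $\bm\xi$ has the law of $\bX$, Step 1 and Lemma~\ref{lem:pilot} give, for $0<t\le t_0$,
\begin{equation}
\label{eq:union}
\begin{split}
\Prob(\bm\xi\in\hS\Delta\cS_0)&\le\Prob(d(\bX)<2t)+\Prob(|\widehat m(\bm\xi)-m(\bm\xi)|\ge t)+\Prob(\|\widehat\mu-\mu\|_\infty\ge t)\\
&\le\Prob(d(\bX)<2t)+Ce^{-c\nu_nt^2}.
\end{split}
\end{equation}
In case (1), take $t^2=\tau\log\nu_n/(2c\nu_n)$, which tends to zero. In case (2), take $t=(s/2)\wedge t_0$. The first term then vanishes, and $t\ge s\min\{1/2,\,t_0/\E|a(\bX)|\}$ because $s\le\E|a(\bX)|$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:clt}.} Write $\widehat{\bt}=\widehat{\bt}(\lambda_n,\cS_n)$ and $\bT_n=\bT(\lambda_n,\cS_n)$.

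\smallskip
\noindent\textbf{Step 1: The linear statistic.} The central limit theorem, applied to the two independent samples, gives $\sqrt n\,\bT(\lambda,\cS)\xrightarrow{d}\mathcal N(\bm0,\bm V(\lambda,\cS))$ and $(P_U-P_L)\bv_{\cS}=O_p(n^{-1/2})$. Since $\|b\bw\|\le C(1+|f|)$,
\[
\|\bT_n-\bT(\lambda,\cS)\|\le C|\lambda_n|\varepsilon_n+|\lambda_n-\lambda|\,\|(P_U-P_L)\bv_{\cS}\|=o_p(n^{-1/2}).
\]
So $\sqrt n\,\bT_n$ has the required limit. For the mean, $\widehat{\bt}-\ts=\bT_n$ and we are done.

\smallskip
\noindent\textbf{Step 2: Linearizing the GLM estimator.} By Slutsky's theorem it suffices to show that $\widehat{\bt}-\ts=(\bm I+o_p(1))\bT_n$. For this we use only that $\lambda_n=O_p(1)$ and that $\varepsilon_n$ and $\bT_n$ are $o_p(1)$. Let $F$ be the objective \eqref{eq:obj} at $(\lambda_n,\cS_n)$. Then
\[
\nabla F(\ts)=-\Sig\bT_n,\qquad\nabla^2F(\bt)=P_L\bh_{\bt}+\lambda_n(P_U-P_L)[\bh_{\bt}\one_{\cS_n}].
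\]
Replacing $\cS_n$ by $\cS$ changes the Hessian by at most $C|\lambda_n|\varepsilon_n$ on $\Theta$. The function $\bh_{\bt}(\bx)$ is uniformly continuous on $\cX\times\Theta$. The law of large numbers at the points of an arbitrarily fine finite net of $\Theta$ therefore gives
\begin{equation}
\label{eq:hess}
\sup_{\bt\in\Theta}\|\nabla^2F(\bt)-\E\bh_{\bt}\|=o_p(1).
\end{equation}
As $\E\bh_{\bt}\succeq\gamma\kappa\bm I$, inequality \eqref{eq:taylor} applies with probability tending to one. Together with $F(\widehat{\bt})\le F(\ts)$, it yields $\|\widehat{\bt}-\ts\|\le4\|\Sig\bT_n\|/(\gamma\kappa)=o_p(1)$. Hence, with probability tending to one, $\widehat{\bt}$ is interior and $\nabla F(\widehat{\bt})=\bm0$, so that
\[
\Sig\bT_n=\Big[\int_0^1\nabla^2F\big(\ts+z(\widehat{\bt}-\ts)\big)\,\mathrm dz\Big](\widehat{\bt}-\ts).
\]
By \eqref{eq:hess} and the continuity of $\bt\mapsto\E\bh_{\bt}$, the matrix in brackets is $\Sig+o_p(1)$. \hfill$\blacksquare$

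\section{Proof of the Corollary}

\noindent\textbf{Proof of Corollary~\ref{cor:main}.} We verify the two hypotheses of Theorem~\ref{thm:clt} with $\cS_n=\hS$ and $\cS=\cS_0$. The comparison with \PPIpp{} is then Theorem~\ref{thm:eff}.

\smallskip
\noindent\textbf{Step 1: The region.} Since $f$ is bounded, the two bounds of Theorem~\ref{thm:region} give $\E\varepsilon_n\lesssim\rho_n$. By Markov's inequality, $\varepsilon_n=o_p(n^{-1/2})$.

\smallskip
\noindent\textbf{Step 2: The weights.} Here we need only $\varepsilon_n=o_p(1)$. Lemma~\ref{lem:pilot} gives $\|\widehat\mu-\mu\|_\infty=o_p(1)$. In a GLM it also gives $\widetilde{\bt}\xrightarrow{p}\ts$, so $P_U\bh_{\widetilde{\bt}}\xrightarrow{p}\Sig$ by uniform continuity and the law of large numbers. Thus $\|\widehat{\bw}-\bw\|_\infty=o_p(1)$, and
\[
P_L\|\widehat{\bu}-\bu\|^2\le o_p(1)\,P_L(1+y^2),\qquad
(P_L+P_U)\|\widehat{\bv}-\bv_{\cS_0}\|^2\le o_p(1)+C\varepsilon_n .
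\]
Both right-hand sides are $o_p(1)$. By the Cauchy--Schwarz inequality, replacing $(\widehat{\bu},\widehat{\bv})$ by $(\bu,\bv_{\cS_0})$ changes $\overline{\bv}$ and each average in \eqref{eq:weights} by $o_p(1)$. The law of large numbers and $\tr\Cov(\bv_{\cS_0})>0$ now give $\widehat\lambda\xrightarrow{p}\lambda^\star_{\cS_0}$ and $\widehat\lambda^\circ\xrightarrow{p}\lambda^\circ$. \hfill$\blacksquare$

\section{Proof of the Lemma}
\label{sec:lem}

\begin{lemma}
\label{lem:pilot}
Under Assumption~\ref{as:subg}, $\Prob(\|\widehat\mu-\mu\|_\infty\ge t)\le Ce^{-cnt^2}$ for $0<t\le t_0$. In a GLM, the same bound holds for $\|\widetilde{\bt}-\ts\|$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:pilot}.} For the mean this is Hoeffding's inequality. For a GLM, let $F(\bt)=P_LL_{\bt}$, which is convex on $\mathbb R^p$. Choose $t_0\le1$ so that $\Theta$ contains the closed ball of radius $t_0$ about $\ts$. Each entry of $\nabla F(\ts)=P_L[(\mu-y)\bx]$ and of $P_L\bh_{\ts}-\Sig$ is an average of i.i.d.\ centered variables. These variables are sub-Gaussian, being bounded by $C(1+|y_i|)$. Hoeffding's inequality, applied to these $p+p^2$ entries, shows that
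\[
\|P_L\bh_{\ts}-\Sig\|\le\kappa/2\qquad\text{and}\qquad\|\nabla F(\ts)\|<\gamma\kappa t/4
\]
hold with probability at least $1-Ce^{-cnt^2}$.

On this event $\nabla^2F\succeq\gamma P_L\bh_{\ts}\succeq\frac{\gamma\kappa}{2}\bm I$ on $\Theta$. By \eqref{eq:taylor}, $F>F(\ts)$ on the sphere $\|\bt-\ts\|=t$, and by convexity the same holds outside it. Hence $F$ attains its minimum over $\mathbb R^p$, and every minimizer satisfies $\|\widetilde{\bt}-\ts\|<t$. Finally, $\bt\mapsto A'(\bx^\top\bt)$ is Lipschitz on $\Theta$, uniformly in $\bx\in\cX$. So $\|\widehat\mu-\mu\|_\infty<Ct$ on the same event, and rescaling $t$ gives the claim. \hfill$\blacksquare$

\end{document}
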